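# A short solution of an ergodic sediment replenishment problem driven by a stable subordinator

Claude

*Autonomous unpublished manuscript*

**(Running title: ergodic replenishment through the depletion time)**

**Abstract** Yoshioka, Tsujimura, and Yaegashi solved an ergodic control problem in which a sediment storage is drained by a one-sided $\alpha$-stable process ($0<\alpha<1$) and the drift $\mu x^{1-\alpha}$, and can be refilled only at Poisson times when it is empty. Their theorem gives the minimal long-run cost and an optimal control, and identifies this cost as the only effective Hamiltonian of the Hamilton–Jacobi–Bellman (HJB) equation. We give a short proof in the same setting, based on the mean time to depletion. Optimality reduces to a linear inequality in two variables. Uniqueness, among continuous viscosity solutions satisfying the equation pointwise at the empty state, reduces to inspecting one maximum point, with no doubling of variables. The same argument determines the potential up to an additive constant.

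## 1. Introduction

A river below a dam loses sediment that is no longer replaced from upstream. Its manager can bring in new sediment, but pays for each delivery and inspects the site only occasionally. Weighing these payments against the harm of depletion over a long period is an ergodic control problem.

Control with Poisson intervention times has been studied for Brownian motion [1] and for more general diffusions [2]. In sediment management, discrete observations have been combined with compound Poisson floods and discounting [3], and with uncertain self-exciting river flows [4]. Yoshioka, Tsujimura, and Yaegashi [5] found an exactly solvable ergodic case with stable jumps. Their proof, the only one that we know of, has two main parts. A verification argument modeled on [1] inserts the non-linear HJB equation into Itô's formula. A comparison argument in the framework of [6] then doubles the variables and estimates singular integrals while two coupled parameters tend to zero.

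Our aim is a simpler proof of their main result [5, Theorem 1]. The proof rests on the function $u(x)=\kappa x^\alpha$, which decreases on average at unit speed while the storage is non-empty. This gives a balance between the time spent empty and the number of refills, from which optimality follows without the HJB equation. The same function bounds every viscosity sub-solution and super-solution, so that uniqueness becomes a statement about an increasing function of one real variable. We also obtain uniqueness of the potential, whereas the comparison result of [5] concerns only the effective Hamiltonian.

The ingredients have precedents. The power $x^\alpha$, the constant $\kappa$, and the optimal control are due to [5]. Mean hitting times and renewal arguments are established tools in long-run impulse control [7, 8], and our balance is a very small instance of the occupation measure approach [9, 10]. The jump operator is a multiple of a Caputo derivative [11], whose action on powers is classical and whose sign at a maximum underlies the maximum principle of [12]. Testing against a smooth strict super-solution is a standard device of viscosity theory [13]. Our contribution is to show that these elementary tools suffice for the whole theorem. No result of [5] is used.

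Section 2 describes the model and states the results, and Section 3 concludes. All the propositions are proved in **Appendix A**.

## 2. Mathematical model

### 2.1 Stochastic process model

The setting is that of [5, Sections 2.1 and 2.3]. Fix $\alpha\in(0,1)$, $\mu\ge0$, and $\lambda,\Lambda,c,d>0$. Put $D=[0,1]$ and $K=c+d$. We write $a^+=\max\{a,0\}$, and $\chi_A$ is the indicator of $A$.

Let $L$ be the driftless subordinator with Lévy measure $v(\mathrm dz)=\lambda z^{-1-\alpha}\mathrm dz$ on $(0,\infty)$. Let $N$ be an independent Poisson process with intensity $\Lambda$, whose jump times $\tau_1<\tau_2<\cdots$ are the observation times. The storage starts from $X_0=x\in D$ and, apart from interventions, obeys

$$\mathrm dX_t=-\mu X_t^{1-\alpha}\,\mathrm dt-\mathrm d\hat L_t,\qquad \hat L_t=\sum_{0<s\le t}\min\{L_s-L_{s-},X_{s-}\}. \tag{1}$$

As in [5], path-wise unique solvability of (1) is a standing assumption.

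At $\tau_k$, the manager moves the storage to $X_{\tau_k+}=X_{\tau_k}+\eta_k$ with $\eta_k\in\Xi(X_{\tau_k})$. Here $\Xi(0)=\{0,1\}$ and $\Xi(x)=\{0\}$ for $x>0$, so only an empty storage can be refilled. A control $\bar\eta=\{\eta_k\}_{k\ge1}$ is admissible if each $\eta_k$ is measurable with respect to the times and states observed up to $\tau_k$. Each refill costs $K$. The objective and its infimum over admissible controls are

$$\phi(x,\bar\eta)=\liminf_{T\to\infty}\frac{Z_T+KR_T}{T},\qquad H(x)=\inf_{\bar\eta}\phi(x,\bar\eta), \tag{2}$$

where the mean time spent empty and the mean number of refills are

$$Z_T=\mathbb E^x\left[\int_0^T\chi_{\{X_t=0\}}\,\mathrm dt\right],\qquad R_T=\mathbb E^x\Big[\sum_{\tau_k\le T}\eta_k\Big].$$

### 2.2 HJB equation

Write $\Delta_zf(x)=f(x)-f((x-z)^+)$. Set $\mathcal Af(0)=0$ and

$$\mathcal Af(x)=\mu x^{1-\alpha}f'(x)+\int_0^\infty\Delta_zf(x)\,v(\mathrm dz),\qquad x\in(0,1]. \tag{3}$$

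The HJB equation [5, (11)], for an effective Hamiltonian $h\in\mathbb R$ and a potential $\psi\in C(D)$, is

$$h+\mathcal A\psi+\Lambda\Big(\psi-\min_{\eta\in\Xi(x)}\big\{\psi(x+\eta)+c\eta+d\chi_{\{\eta>0\}}\big\}\Big)-\chi_{\{x=0\}}=0,\qquad x\in D. \tag{4}$$

The term multiplied by $\Lambda$ vanishes for $x>0$. Hence (4) consists of a linear equation and one scalar condition:

$$h+\mathcal A\psi=0\quad\text{on }(0,1], \tag{5}$$

$$h+\Lambda\big(\psi(0)-\psi(1)-K\big)^+=1. \tag{6}$$

### 2.3 Exact solution: derivation

Define

$$\kappa=\Big(\mu\alpha+\frac{\lambda\pi}{\sin\pi\alpha}\Big)^{-1},\qquad u(x)=\kappa x^\alpha,\qquad \hat H=\min\Big\{1,\frac{1+\Lambda K}{1+\Lambda\kappa}\Big\}. \tag{7}$$

For $\psi=-hu$, the left-hand side of (6) is

$$F(h)=h+\Lambda(\kappa h-K)^+=\max\{h,\,(1+\Lambda\kappa)h-\Lambda K\}. \tag{8}$$

The last expression shows that $F$ is strictly increasing and that $F(\hat H)=1$.

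***Proposition 1***

*The function $u$ satisfies $\mathcal Au=\chi_{\{x>0\}}$ on $D$. Consequently, $(\hat H,-\hat Hu)$ satisfies (4) at every point.*

The candidate control refills at every opportunity if $K\le\kappa$, and never otherwise:

$$\eta_k^*=\begin{cases}1&(X_{\tau_k}=0\text{ and }K\le\kappa),\\0&(\text{otherwise}).\end{cases} \tag{9}$$

***Remark 1*** Proposition 1 at $x=1$ gives

$$\kappa^{-1}=\mu\alpha+\lambda\left(\frac{\alpha}{1-\alpha}+\frac1\alpha+\int_0^1\frac{1-(1-z)^\alpha-\alpha z}{z^{1+\alpha}}\,\mathrm dz\right).$$

Thus $\kappa$, $\hat H$, the potential $-\hat Hu$, and the control (9) are those of [5, (13)–(15)].

### 2.4 Exact solution: verification and comparison results

We treat the control problem first.

***Proposition 2***

*For every $x\in D$ and every admissible $\bar\eta$, we have $\phi(x,\bar\eta)\ge\hat H=\phi(x,\eta^*)$.*

To define viscosity solutions, put, for $x\in(0,1]$ and $\delta\in(0,1)$,

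$$\mathcal A_\delta[\varphi,\psi](x)=\mu x^{1-\alpha}\varphi'(x)+\int_0^\delta\Delta_z\varphi(x)\,v(\mathrm dz)+\int_\delta^\infty\Delta_z\psi(x)\,v(\mathrm dz). \tag{10}$$

***Definition 1***

*A pair $(h,\psi)\in\mathbb R\times C(D)$ is a viscosity sub-solution of (4) if it has the following two properties.*

*(a) We have $h+\mathcal A_\delta[\varphi,\psi](x)\le0$ whenever $x\in(0,1]$, $\delta\in(0,1)$, $\varphi\in C^2(D)$, and $x$ maximizes $\psi-\varphi$ on $(x-\delta,x+\delta)\cap D$.*

*(b) We have $h+\Lambda(\psi(0)-\psi(1)-K)^+\le1$.*

*Super-solutions are defined with "minimizes" and with both inequalities reversed. A viscosity solution is a pair that is both.*

***Remark 2*** This is the notion used in [5]. Condition (a) is [5, (19)] after cancelling the compensating terms by means of $\int_0^\infty\min\{x,z\}\,v(\mathrm dz)=\lambda x^{1-\alpha}/(\alpha(1-\alpha))$. Condition (b) is [5, (18)] with the source term of (4), which is missing from the printed formula, restored.

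As in [5, Appendix A.3, Case 1], condition (b) is imposed whether or not a test function touches $\psi$ at $0$. Uniqueness requires this reading. For $0<h<\hat H$, no $C^2$ function touches $-hu$ from below at $0$, so $(h,-hu)$ would otherwise count as a solution.

***Proposition 3***

*Every viscosity sub-solution $(h,\psi)$ satisfies*

$$h\le\hat H\qquad\text{and}\qquad\psi\le\psi(0)-hu\ \text{ on }D. \tag{11}$$

*Every viscosity super-solution satisfies the reverse inequalities. For each $C\in\mathbb R$, the pair $(\hat H,C-\hat Hu)$ is a viscosity solution.*

A viscosity solution has equality in both parts of (11). **Propositions 2** and **3** therefore give the following statement, which contains [5, Theorem 1].

***Theorem 1***

*In the model of Section 2.1, $H(x)=\hat H$ for all $x\in D$, and the control (9) is optimal. The viscosity solutions of (4) in the sense of Definition 1 are exactly the pairs $(\hat H,\,C-\kappa\hat Hx^\alpha)$ with $C\in\mathbb R$. In particular, $\hat H$ is the only effective Hamiltonian.*

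***Remark 3*** Apply the identity (14) below to the control that never refills. If $\sigma$ is the depletion time, it reads $\mathbb E^x[\min\{\sigma,T\}]=u(x)-\mathbb E^x[u(X_T)]$. Hence $\sigma$ is almost surely finite, and letting $T\to\infty$ gives $u(x)=\mathbb E^x[\sigma]$. A refill thus buys on average $\kappa$ units of penalty-free time at the price $K$, which explains the rule (9).

## 3. Conclusions

The optimal cost, the optimal control, and uniqueness for the HJB equation all follow from the identity $\mathcal Au=\chi_{\{x>0\}}$. We used two features of the exactly solvable model: the mean depletion time is explicit, and interventions occur only at the empty state. The variants discussed in [5] outside its Theorem 1, namely tempered stable jumps, refills before depletion, and model ambiguity, are not treated here.

## Appendix A

### A.1 Proof of Proposition 1

Let $x>0$. We have $\Delta_zu(x)=\int_0^xu'(y)\chi_{\{z>x-y\}}\,\mathrm dy$ and $v((r,\infty))=\lambda r^{-\alpha}/\alpha$. Tonelli's theorem and Euler's beta integral give

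$$\mathcal Au(x)=\kappa\mu\alpha+\kappa\lambda\int_0^xy^{\alpha-1}(x-y)^{-\alpha}\,\mathrm dy=\kappa\Big(\mu\alpha+\frac{\lambda\pi}{\sin\pi\alpha}\Big)=1.$$

Hence $(\hat H,-\hat Hu)$ satisfies (5). It satisfies (6) because $F(\hat H)=1$. □

### A.2 Proof of Proposition 2

We use two textbook facts. The first is the chain rule for a $C^1$ function $f$ of a finite-variation path: its increment is $\int f'(X)\,\mathrm dX^c$ plus the sum of its jumps, where $X^c$ is the continuous part of the path [14, Chapter II]. The second is the compensation formula [15, Chapter 4]. For non-negative integrands predictable in the filtration of $(L,N)$, it states

$$\mathbb E\sum_{t\le T,\ L_t>L_{t-}}G_t(L_t-L_{t-})=\mathbb E\int_0^T\!\!\int_0^\infty G_t(z)\,v(\mathrm dz)\,\mathrm dt,\qquad \mathbb E\sum_{\tau_k\le T}Y_{\tau_k}=\Lambda\,\mathbb E\int_0^TY_t\,\mathrm dt. \tag{12}$$

Fix an admissible control and $T>0$. Almost surely, $T$ is not an observation time, and $X_{t-}=X_t$ for all but countably many $t$.

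**Step 1: balance of time.** For $f\in C^1(D)$, the chain rule gives

$$\begin{aligned}f(X_T)-f(x)={}&-\int_0^T\mu X_t^{1-\alpha}f'(X_t)\chi_{\{X_t>0\}}\,\mathrm dt-\sum_{0<t\le T}\Delta_{L_t-L_{t-}}f(X_{t-})\\&+\{f(1)-f(0)\}\sum_{\tau_k\le T}\eta_k.\end{aligned} \tag{13}$$

Take $f(y)=\kappa(y+\varepsilon)^\alpha$ and let $\varepsilon\downarrow0$. By concavity, the non-negative quantities $f'$ and $\Delta_zf$ increase to $u'$ and $\Delta_zu$. Monotone convergence therefore extends (13) to $f=u$. Taking expectations and using (12), we get

$$\mathbb E^x[u(X_T)]-u(x)=-\mathbb E^x\left[\int_0^T\mathcal Au(X_t)\,\mathrm dt\right]+\kappa R_T.$$

By Proposition 1, the expectation on the right is $T-Z_T$. Thus

$$Z_T+\kappa R_T=T+\mathbb E^x[u(X_T)]-u(x). \tag{14}$$

**Step 2: a linear inequality.** The independent processes $L$ and $N$ almost surely have no common jump, so $\eta_k\le\chi_{\{X_{\tau_k-}=0\}}$. The second formula in (12) yields

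$$0\le R_T\le\Lambda Z_T. \tag{15}$$

It follows that

$$Z_T+KR_T\ge\hat H\,(Z_T+\kappa R_T). \tag{16}$$

Indeed, both sides are affine in $R_T$, and the definition (7) of $\hat H$ gives (16) at both ends of the interval (15).

The control (9) has $R_T=\Lambda Z_T$ if $K\le\kappa$, and $R_T=0$ if $K>\kappa$. In either case (16) is an equality. Finally, $u$ is bounded, so (14) gives $(Z_T+\kappa R_T)/T\to1$. Divide (16) by $T$ and let $T\to\infty$. □

### A.3 Proof of Proposition 3

**Step 1: sub-solutions.** Let $(h,\psi)$ satisfy (a), and let $g<h$. Suppose that $\psi+gu$ attains its maximum over $D$ at some $x>0$. Then $\Delta_z\psi(x)\ge-g\,\Delta_zu(x)$ for every $z>0$. Take $\delta=x/2$ and any $\varphi\in C^2(D)$ equal to $-gu$ on $[x/2,1]$. Condition (a) and Proposition 1 give

$$0\ge h+\mathcal A_\delta[\varphi,\psi](x)\ge h-g\,\mathcal Au(x)=h-g>0,$$

a contradiction. The maximum is therefore attained at $0$, that is, $\psi+gu\le\psi(0)$ on $D$. Letting $g\uparrow h$ gives $\psi\le\psi(0)-hu$.

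In particular, $\psi(0)-\psi(1)\ge\kappa h$. If (b) also holds, then $F(h)\le1=F(\hat H)$, and so $h\le\hat H$.

**Step 2: super-solutions.** If $(h,\psi)$ is a super-solution, then $(-h,-\psi)$ satisfies (a), because (10) is linear. The first paragraph of Step 1 gives $\psi\ge\psi(0)-hu$, and hence $\psi(0)-\psi(1)\le\kappa h$. The reverse of (b) then gives $F(h)\ge1$, and so $h\ge\hat H$.

**Step 3: existence.** Let $\psi=C-\hat Hu$. By Proposition 1, $(\hat H,\psi)$ satisfies (5) and (6). Suppose that $x\in(0,1]$ maximizes $\psi-\varphi$ as in (a). Comparing $x$ with the points to its left gives $\varphi'(x)\le\psi'(x)$ and $\Delta_z\varphi(x)\le\Delta_z\psi(x)$ for $z<\delta$. Therefore

$$\hat H+\mathcal A_\delta[\varphi,\psi](x)\le\hat H+\mathcal A\psi(x)=0.$$

At a minimum point, all these inequalities are reversed. □
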